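\documentclass[12pt]{article}
\usepackage[letterpaper,margin=2.5cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumitem,bbm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ind}{\mathbbm{1}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wh}{\widehat}
\renewcommand{\d}{\mathrm{d}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\begin{center}
\Large
Ruin Time Asymptotics for the Skorokhod Reflection Problem Driven by Jump Processes and the Cost of Friction in Reinsurance

\vspace{1em}
\normalsize
Claude. Autonomous unpublished manuscript
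\end{center}

\begin{abstract}
We study the time $\tau^*$ at which the minimal solution of a Skorokhod problem in the $n$-dimensional orthant ceases to exist. The reflection matrix is $I-Q$, with $Q$ non-negative, irreducible and of spectral radius $\rho(Q)\ge1$. The input is a compound Poisson risk process with mean zero and non-degenerate covariance. For non-negative claims with a finite $x^2\log x$ moment, we prove that $\bP_x(\tau^*>t)\sim V(x)t^{-p/2}$ in every dimension. Under a small safety loading $\eta$, the probability of surviving forever is asymptotic to a multiple of $V(x)\eta^p$. The exponent $p$ exceeds one exactly when $\rho(Q)>1$. We compute it for $n=2$, and we find its integer part for $n$ uncorrelated firms that share deficits equally. In the reinsurance model of Baker and Chatterjee with zero loading, it follows that any friction $\alpha>0$ makes the agreement less likely to survive a long horizon than a firm on its own. If frictionless pooling is strictly beneficial in the long run, this reversal takes place at a time $e^{\Theta(1/\alpha)}$ as $\alpha\downarrow0$.
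\end{abstract}

\section{Introduction}

Let $n\ge2$, let $Q=(q_{ij})$ be a non-negative $n\times n$ matrix with zero diagonal, and put $R=I-Q$. Let $Z$ be a compound Poisson process in $\R^n$, let $c\in\R^n_+$, and put $Y_t=ct-Z_t$. For an initial condition $x\in\R^n_+$, we consider the system
\begin{equation}\label{eq:ps}
X_t=x+Y_t+RL_t,\qquad L_t=\sup_{s\le t}\,(x+Y_s-QL_s)^-.
\end{equation}
Here and below, suprema, inequalities, and the positive and negative parts $y^\pm$ of vectors are taken coordinatewise. Baker and Chatterjee \cite{BC} showed that \eqref{eq:ps} has a minimal solution on a maximal interval $[0,\tau^*)$. They introduced the cones
\[
C=\{u\ge0:u^\top R\le0\},\qquad C^*=\{y:u\cdot y\ge0\text{ for all }u\in C\},
\]
and identified $\tau^*$ as the first jump time at which $X_{t-}+\Delta Y_t\notin C^*$.

\medskip

The coordinates of $X$ are the reserves of $n$ insurers with premium rates $c$ and claims $Z$, who have agreed to cover each other's deficits. One unit delivered to firm $j$ costs firm $i$ the amount $q_{ij}$, so a column sum $1+\alpha$ of $Q$ represents a friction $\alpha$. The agreement fails at time $\tau^*$. A firm that stays outside it fails at time
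\[
T^i=\inf\{t:x_i+Y^i_t<0\}.
\]
In \cite{BC} the laws of $\tau^*$ and $T^i$ are compared by simulation, for two firms with $\E Y_1=0$. On the simulated horizon, the agreement is safer throughout when $\alpha=0.05$, but not when $\alpha=0.5$.

\medskip

We determine the tail of $\tau^*$ when $\E Y_1=0$, for any number of firms. Suppose for this summary that $Q$ is irreducible with spectral radius $\rho(Q)\ge1$, and that the claims are non-negative, with non-degenerate covariance and a finite $x^2\log x$ moment. Theorem \ref{thm:main} gives $\bP_x(\tau^*>t)\sim V(x)t^{-p/2}$. A single firm has exponent $1$, whereas Theorem \ref{thm:p} shows that $p>1$ as soon as there is friction. For uncorrelated firms that share deficits equally, $p$ has the same integer part as $(1+n\alpha)/(1+\alpha)$. In Section \ref{sec:app} we show that $p$ also governs ultimate survival under a small safety loading. We also show there that a small friction takes a time exponential in $1/\alpha$ to cancel a benefit from pooling.

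\section{Main Results}

How long does the minimal solution last? For $\rho(Q)<1$ it lasts forever \cite{Rei}. For $\rho(Q)\ge1$ and Brownian input, \cite{BHJ} determines when the breakdown time is finite. For two firms with independent claims and a net profit condition, Ivanovs and Boxma \cite{IB} express the Laplace transform of $x\mapsto\bP_x(\tau^*=\infty)$ through Wiener--Hopf factors, and \cite{EFH} treats the Brownian analogue.

The sharpest general results we know for reflected walks without drift are planar. They give the finite moments of passage times \cite{AIM} and tails of the form $t^{-p/2+o(1)}$ \cite{CMW}, when the jumps towards the boundary are bounded. They rest on the explicit harmonic functions of Varadhan and Williams \cite{VW}. Exact tails in all dimensions are known for walks that are \emph{killed} on leaving a cone, by the work of Denisov and Wachtel \cite{DW15,DW24}. Theorem \ref{thm:main} is a counterpart of their theorem for the reflected system \eqref{eq:ps}.

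Let $\mu$ be the L\'evy measure of $Y$. We assume throughout:
\begin{enumerate}[label=(A\arabic*)]
\item $\E Y_1=0$, and the covariance matrix $\Sigma$ of $Y_1$ is finite and positive definite.
\item $C$ contains a vector $v$ with strictly positive entries.
\end{enumerate}
Condition (A2) holds if $Q$ is irreducible with $\rho(Q)\ge1$, or if all column sums of $Q$ are at least $1$.

Proposition \ref{prop} below associates three objects with the pair $(Q,\Sigma)$: an exponent $p\ge1$, a function $h$ that is homogeneous of degree $p$, and a probability measure $\nu$. The function $h$ is the positive harmonic function of the system driven by Brownian motion. We use two moment conditions:
\begin{enumerate}[label=(A\arabic*),start=3]
\item $\int|y^+|^{m_0}\mu(\d y)<\infty$ for some $m_0>p$.
\item $\int|y|^2\log(1+|y|)\,\mu(\d y)<\infty$.
\end{enumerate}
Condition (A4) is the logarithmic condition of \cite{DW24}. If the claims are non-negative, then (A3) is automatic and (A1) forces $c>0$.

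\begin{theorem}\label{thm:main}
Assume \emph{(A1)--(A3)}.
\begin{enumerate}[label=\emph{(\alph*)}]
\item If \emph{(A4)} holds, then the finite limit
\[
V(x)=\lim_{t\to\infty}t^{p/2}\,\bP_x(\tau^*>t)
\]
exists for every $x\in\R^n_+$. It satisfies $\E_x[V(X_t);\tau^*>t]=V(x)$, and $V(x)=h(x)+o(|x|^p)$ as $|x|\to\infty$. It is positive when $\min_ix_i$ is large, and positive everywhere if $c>0$. If $V(x)>0$ and $C$ has non-empty interior, the law of $X_t/\sqrt t$ given $\tau^*>t$ converges weakly to $\nu$.
\item If $c>0$, then $\bP_x(\tau^*>t)$ is regularly varying with index $-p/2$ for every $x\in\R^n_+$, whether or not \emph{(A4)} holds.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:p}
Under \emph{(A1)} and \emph{(A2)}, the exponent has the following properties.
\begin{enumerate}[label=\emph{(\alph*)}]
\item $p=1$ if and only if $C$ is a single ray. For irreducible $Q$, this means that $\rho(Q)=1$.
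\item If $n=2$, then
\[
p=1+\frac{\arccos\mathrm{Corr}\,(q_{21}Y^1_1+Y^2_1,\;Y^1_1+q_{12}Y^2_1)}{\arccos\big(-\mathrm{Corr}\,(Y^1_1,Y^2_1)\big)}.
\]
\item Let $\Sigma$ be diagonal and $q_{ij}=(1+\alpha)/(n-1)$ for $i\ne j$, with $\alpha\ge0$. Then $p$ and $(1+n\alpha)/(1+\alpha)$ have the same integer part, and they are equal if either is an integer.
\item Let $Q=(1+\alpha)Q_0$, where $Q_0$ is irreducible with column sums $1$. Then $(p-1)/\alpha$ is bounded away from $0$ and $\infty$ as $\alpha\downarrow0$.
\end{enumerate}
\end{theorem}

The number in (b) is the exponent of \cite{VW}, written in terms of the opening angle of $C$.

\begin{corollary}\label{coro}
Assume \emph{(A1)} and let the claims be non-negative. If $Q$ is irreducible and $\rho(Q)>1$, then $\bP_x(\tau^*>t)/\bP_x(T^i>t)\to0$ for every $x$ and $i$. In the setting of Theorem \ref{thm:p}\emph{(c)} with \emph{(A4)}, and for $k=1,\dots,n$, the moment $\E_x[(\tau^*)^{k/2}]$ is finite if and only if $\alpha(n-k)>k-1$.
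\end{corollary}

\begin{remark}
Every $Q$ with $\rho(Q)\ge1$ can be reduced to (A2). Let $J$ be the union of the supports of the vectors in $C$. Since $Q^\top C\subseteq C$, we have $q_{ij}=0$ for $i\in J$ and $j\notin J$. The block of $Q$ outside $J$ has spectral radius below $1$, because otherwise its left Perron vector would lie in $C$. Hence $\tau^*$ is the ruin time of the subsystem $J$, and this subsystem satisfies (A2).
\end{remark}

\begin{proof}[Proof of Corollary \ref{coro}]
Consider a centred one-dimensional risk process with non-negative claims, variance $\sigma^2$, scale function $\mathcal W$ and ruin time $T$. By \cite[Theorem 8.1]{Kyp} and Karamata's Tauberian theorem,
\begin{equation}\label{eq:classical}
\bP_x(T>t)\sim\sigma\,\mathcal W(x)/\sqrt{2\pi t}.
\end{equation}
The first claim now follows from Theorems \ref{thm:main}(b) and \ref{thm:p}(a). By Theorem \ref{thm:main}(a), the moment is finite exactly when $p>k$, and Theorem \ref{thm:p}(c) turns this into the stated inequality.
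\end{proof}

As in \cite{DW15}, the idea is to show that $h(X_t)$ is almost a martingale. The difficulty is that $h$ is not explicit and satisfies oblique boundary conditions in a domain with edges. We use the fact that the input paths on which the system survives form a convex cone. This makes $h^{1/p}$ concave, and concavity together with harmonicity bounds the second derivatives of $h$ up to the reflecting edges. The order induced by $C^*$ takes the place of a Harnack inequality, and of continuity of the Skorokhod map.

\section{Order and Convexity of the Skorokhod Map}

We write $|\cdot|$ for the maximum norm, $\|\cdot\|$ for the associated operator norm, and $\one=(1,\dots,1)$. We normalize $v$ so that $v\cdot\one=1$. The letter $K$ denotes a finite constant that may change from line to line. Write $x\preceq y$ if $y-x\in C^*$, and call a function \emph{increasing} if it is non-decreasing for $\preceq$. Put
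\[
d(x)=\min\{u\cdot x:u\in C,\ u\cdot\one=1\}=\max\{r:r\one\preceq x\},\qquad \delta(x)=\min_ix_i.
\]
Then $C^*=\{d\ge0\}$, the function $d$ is $1$-Lipschitz, and $\delta(x)\le d(x)\le|x|$. Let $H$ be the largest value of $\|R_{JJ}^{-1}\|$ over the index sets $J$ with $\rho(Q_{JJ})<1$.

Given a c\`adl\`ag path $f:[0,t]\to\R^n$, call a non-decreasing function $\ell:[0,t]\to\R^n_+$ \emph{admissible} if $f+R\ell\ge0$. Let $\calS_t$ be the set of paths that have an admissible function. For $\rho(Q)<1$, the least element description in the next lemma is classical \cite{CM}.

\begin{lemma}\label{lem:path}
\begin{enumerate}[label=\emph{(\alph*)}]
\item Every $f\in\calS_t$ has a least admissible function $L=L(f)$. It is measurable and non-anticipating in $f$, satisfies $L_s=\sup_{r\le s}(f_r-QL_r)^-$, and is continuous if $f$ is. We put $X(f)=f+RL(f)$.
\item $f\in\calS_{s+t}$ if and only if $f\in\calS_s$ and $f':=X_s(f)+f_{s+\cdot}-f_s\in\calS_t$. In that case $L_{s+t}(f)=L_s(f)+L_t(f')$.
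\item $\calS_t$ is a convex cone and $X_t$ is positively homogeneous. For $f,g\in\calS_t$, we have $X_t(f)\preceq f_t$ and $X_t(f)+X_t(g)\preceq X_t(f+g)$.
\item A constant path $y$ lies in $\calS_t$ if and only if $y\in C^*$. Its least admissible function is then a constant $l(y)$, with $|l(y)|\le H|y^-|$. We put $\Pi y=y+Rl(y)$.
\item If $0\le r\le d(x)$ and $g\ge-r\one$ on $[0,t]$, then $x+g\in\calS_t$ and $X_t(x+g)\succeq r\one+g_t$. If also $x\ge0$, then $|L_t(x+g)|\le Hr$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Iterate the monotone map $\ell\mapsto(\sup_{r\le s}(f_r-Q\ell_r)^-)_{s\le t}$, starting from $0$. The iterates increase and lie below every admissible function. Their limit, when finite, is a fixed point and is admissible. This proves everything except continuity.

Let $f$ be continuous. Replacing $L_s$ by $L_{s-}$ at a single time preserves admissibility, so $L$ is left continuous. Next let $l=L_{s+}-L_s$. If $l_i>0$, the fixed point equation gives $X^i_{s+}=0$, so $(Rl)_i\le0$. If $l_i=0$, then $(Rl)_i\le0$ as well. Subtracting $l$ on $(s,t]$ therefore preserves admissibility, and $l=0$.

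(b) The function $L_{s+\cdot}-L_s$ is admissible for $f'$. Conversely, any admissible function for $f'$ can be added to $L_s$ and appended to $L|_{[0,s)}$.

(c) Admissibility is preserved by sums and positive multiples. Since $-R\,\R^n_+\subseteq C^*$, every admissible $\ell$ satisfies
\begin{equation}\label{eq:order}
f_t+R\ell_t\preceq X_t(f)\preceq f_t.
\end{equation}
Apply this to $f+g$ with $\ell=L(f)+L(g)$.

(d) The first claim is Farkas's lemma, as in \cite{BC}. Let $J$ be the support of $l=l(y)$. If $\rho(Q_{JJ})\ge1$, a right Perron vector $w$ of $Q_{JJ}$, extended by zero, satisfies $Rw\le0$. Then $l-\eps w$ is admissible for small $\eps>0$, a contradiction. Thus $R_{JJ}^{-1}\ge0$, and $(\Pi y)_J=0$ gives $l_J=-R_{JJ}^{-1}y_J\le R_{JJ}^{-1}y_J^-$.

(e) The constant $l(x-r\one)$ is admissible for $x+g$. Now use \eqref{eq:order} and (d).
\end{proof}

By (b), (d) and induction over the jump times, $X(x+Y)$ is the minimal solution of \cite{BC}, and $\{\tau^*>t\}=\{x+Y\in\calS_t\}$. This process moves with velocity $c$ between jumps, and it jumps to $\Pi(X_{t-}+\Delta Y_t)$. \emph{We set every function of $X_t$ equal to zero for $t\ge\tau^*$.}

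We will often use two consequences of (b) and (c). First, adding a non-negative path or a constant in $C^*$ to $f\in\calS_t$ keeps it in $\calS_t$ and increases $X_t(f)$ for $\preceq$. We refer to this as \emph{monotonicity}. Second, for $s<t$,
\begin{equation}\label{eq:kill}
d(X_s(f))\le r\ \text{ and }\ f_t-f_s<-r\one\quad\Longrightarrow\quad f\notin\calS_t.
\end{equation}

\section{The Brownian System}\label{sec:BM}

Let $B$ be a centred Brownian motion with covariance $\Sigma$. Put
\[
\xi_t=X_t(x+B),\qquad\zeta=\sup\{t:x+B\in\calS_t\},\qquad P_tg(x)=\E[g(\xi_t);\,x+B\in\calS_t].
\]
Here $g$ is defined on $\R^n_+$, and $P_tg$ is defined on all of $\R^n$. By Lemma \ref{lem:path}(b), $\xi$ is strong Markov. Brownian motion enters the open negative orthant immediately, so \eqref{eq:kill} and Lemma \ref{lem:path}(e) give
\begin{equation}\label{eq:death}
d(\xi_t)>0\ \text{ for }t<\zeta,\qquad d(\xi_t)\to0\ \text{ as }t\uparrow\zeta,\qquad\text{almost surely}.
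\end{equation}
Moreover $v\cdot\xi_t\le v\cdot(x+B_t)$. Hence $\zeta<\infty$, and $\sup_{s<t\wedge\zeta}|\xi_s|$ has all moments.

Let $W_M(x)=(1+v\cdot x)^M$. Survival up to time $t$ requires $u\cdot B\ge-d(x)$ on $[0,t]$, where $u$ attains the minimum that defines $d(x)$. Splitting $B$ into a multiple of $u\cdot B$ and an independent part, and using the reflection principle, we get
\begin{equation}\label{eq:boundary}
P_tW_M(x)\le K_{t,M}\,\min\{1,d(x)^+\}\,(1+|x|)^M,\qquad x\in\R^n.
\end{equation}

\emph{All bounds in this section depend on $Q$ only through upper bounds for $\|Q\|$, $H$ and $1/\delta(v)$.} We call such bounds \emph{uniform}.

Let $\calG$ be the class of non-zero Borel functions $g:\R^n_+\to[0,\infty)$ that are increasing, log-concave and of polynomial growth. It contains $1$ and $W_M$. The next lemma follows the method of Brascamp and Lieb \cite{BL} for killed Brownian motion.

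\begin{lemma}\label{lem:lc}
For $g\in\calG$ and $t>0$, the function $P_tg$ is log-concave and continuous on $\R^n$. If $1\le g\le W_M$, its modulus of continuity on each ball is uniform.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:path}(c), the functional $F(f)=g(X_t(f))\ind_{\calS_t}(f)$ is log-concave and non-decreasing. Let $B^k$ be polygonal approximations of $B$. Marginals of log-concave functions are log-concave \cite{Pre}, so $G_k(x)=\E F(x+B^k)$ is log-concave. For every $\eps>0$,
\[
P_tg(x-\eps\one)\le\liminf_kG_k(x)\le\limsup_kG_k(x)\le P_tg(x+\eps\one).
\]
Hence $G(x)=\lim_{\eps\downarrow0}P_tg(x+\eps\one)$ is log-concave. It is positive on $\{d>0\}$ by Lemma \ref{lem:path}(e), and therefore continuous there. By \eqref{eq:boundary}, it is continuous everywhere. Since $G(x-\eps\one)\le P_tg(x)\le G(x)$, we get $G=P_tg$.

If $g\ge1$, then $G\ge\bP(B\ge-r\one\text{ on }[0,t])$ on $\{d\ge r\}$. The concave function $\log G$ thus has a uniform Lipschitz constant on bounded parts of $\{d\ge2r\}$. On bounded parts of $\{d\le3r\}$, we have $G\le Kr$.
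\end{proof}

In particular $P_t1(x)=P_11(x/\sqrt t)$ is continuous in $t>0$, so $\zeta$ has no atom in $(0,\infty)$. For real $N\ge1$, define $T_Ng=P_{N^2-1}[g(\cdot/N)]$. Brownian scaling gives $T_NT_{N'}=T_{NN'}$.

\begin{proposition}\label{prop}
There exist $p\in[1,K]$, a function $h$ and a probability measure $\nu$ on $\R^n_+\cap\{d>0\}$ with the following properties.
\begin{enumerate}[label=\emph{(\alph*)}]
\item For every sufficiently large $M$, there are $K,\gamma>0$ such that $\nu(W_M)\le K$ and
\begin{equation}\label{eq:gap}
|N^pT_Ng-\nu(g)h|\le KN^{-\gamma}W_M\ \text{ on }\R^n_+,\qquad\text{whenever }|g|\le W_M,\ N\ge1.
\end{equation}
\item $\nu T_N=N^{-p}\nu$ and $\nu(h)=1$. On every compact subset of the open orthant, $\nu$ dominates a positive multiple of Lebesgue measure.
\item $h=\lim_{t\to\infty}t^{p/2}P_t1$ on $\R^n$. This function is increasing, homogeneous of degree $p$, and positive exactly on $\{d>0\}$. It satisfies $P_th=h$, it equals $h\circ\Pi$ on $C^*$, and
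\begin{equation}\label{eq:hbound}
h(x)\le Kd(x)^+|x|^{p-1}.
\end{equation}
\end{enumerate}
\end{proposition}

\begin{proof}
We reduce to Harris's theorem by a Doob transform, as is done for general killed processes in \cite{CV}. Let $T=T_2$ and
\[
\theta=\bP(B\ge-\one\text{ on }[0,3],\ B_3\ge\one).
\]
Take $W=W_M$ with $2^{-M}\le\theta/8$. For $A\ge1$, put $D_A=\{x\ge0:d(x)\ge1/A,\ |x|\le A\}$.

\medskip

\emph{Step 1: Basic estimates.} Lemma \ref{lem:path}(e) and the bound on $v\cdot\xi_t$ give
\begin{equation}\label{eq:basic}
T\ind_{\{d\ge1\}}\ge\theta\ind_{\{d\ge1\}},\qquad\limsup_{|x|\to\infty}\frac{T^jW(x)}{W(x)}\le(\theta/8)^j.
\end{equation}
Together with \eqref{eq:boundary}, this lets us fix $D=D_A$ such that
\begin{equation}\label{eq:drift}
TW\le(\theta/4)W+K\ind_D.
\end{equation}
For every $A'\ge1$, we also have
\begin{equation}\label{eq:minor}
T(x,\cdot)\ge K_{A'}^{-1}\,\mathrm{Leb}|_{[1/A',\,A'+1]^n},\qquad x\in D_{A'}.
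\end{equation}
To see this, let $b=1+H\|R\|$. If $B\ge-\one/A'$ on $[0,1]$ and $B_1\in[b,b+1]^n$, then $\xi_1\in[1,A'+2b]^n$ by Lemma \ref{lem:path}(e). After time $1$, we use the positive continuous transition density of Brownian motion killed on leaving the open orthant.

\medskip

\emph{Step 2: The growth rate.} Put $w_k=T^kW(A\one)$. The function $T^kW$ is increasing, so \eqref{eq:minor} yields
\begin{equation}\label{eq:harnack}
T^kW\le w_k\le KT^{k+1}W\quad\text{on }D.
\end{equation}
Since $\one\in D$, the first part of \eqref{eq:basic} then gives $w_k\le K\theta^{-j}w_{k+j}$ for all $j,k\ge0$. Decomposing at the first visit to $D$ and using \eqref{eq:drift}, we get
\[
T^kW\le W\sum_{j=0}^k(\theta/4)^jw_{k-j}\le Kw_kW.
\]
In particular $w_{k+l}\le Kw_kw_l$. On the other hand, iterating \eqref{eq:drift}, multiplying by $w_l$ and using \eqref{eq:harnack} gives
\[
w_kw_l\le(\theta/4)^kw_0w_l+K\sum_{j<k}(\theta/4)^{k-1-j}w_{j+l+1}\le Kw_{k+l}.
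\]
By Fekete's lemma, $\lambda^k/K\le w_k\le K\lambda^k$ for some $\lambda\in[\theta,K]$.

\medskip

\emph{Step 3: The eigenfunction.} Let $h_0=\limsup_k\lambda^{-k}T^kW\le KW$. Fatou's lemma gives $Th_0\ge\lambda h_0$. Hence $\lambda^{-k}T^kh_0$ converges monotonically to an increasing function $h\le KW$, with $Th=\lambda h$ and $h(A\one)\ge1/K$. By \eqref{eq:minor}, $h$ is bounded away from zero on each $D_{A'}$. By \eqref{eq:boundary}, \eqref{eq:basic} and the inequality $h\le K\lambda^{-j}T^jW$, the ratio $h/W$ tends to zero as $d(x)\to0$ or $|x|\to\infty$. Every sublevel set of $U=W/h$ therefore lies in some $D_{A'}$.

By \eqref{eq:death} and the absence of atoms of $\zeta$, the kernel $T$ does not charge $\{d=0\}$. The Markov kernel $\wh Tf=T(hf)/(\lambda h)$ on $\R^n_+\cap\{d>0\}$ satisfies $\wh TU\le U/4+K_0$ for a constant $K_0$. By \eqref{eq:minor}, the measures $\wh T(x,\cdot)$ with $U(x)\le3K_0$ have a common non-zero minorant. Under these two conditions, Harris's theorem \cite{HM} provides an invariant law $\wh\nu$ with $\wh\nu(U)\le2K_0$ and
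\[
|\wh T^kf-\wh\nu(f)|\le K2^{-\gamma k}(1+U)\qquad\text{for }|f|\le1+U.
\]
Its constants depend only on $K_0$ and the mass of the minorant.

Put $\nu(g)=\wh\nu(g/h)$. Then $\nu(W)\le K$, and Markov's inequality gives $\nu(D_{A'})\ge1/K$ for some $A'$. We may thus rescale $h$ and $\nu$ so that $\nu(1)=\nu(h)=1$. Since $U\ge1/K$, we obtain
\begin{equation}\label{eq:discrete}
|\lambda^{-k}T^kg-\nu(g)h|\le K2^{-\gamma k}W,\qquad|g|\le W.
\end{equation}

\emph{Step 4: Scaling.} The operator $T_N$ commutes with $T$, so \eqref{eq:discrete} applied to $T_Nh$ shows that $T_Nh=\lambda_Nh$. The function $N\mapsto\lambda_N$ is multiplicative, positive and bounded on $[1,2]$. Hence $\lambda_N=N^{-p}$, where $2^{-p}=\lambda$. Applying $T_N$ with $1\le N\le2$ to \eqref{eq:discrete} gives \eqref{eq:gap}. This also shows that $p$, $h$ and $\nu$ do not depend on $M$. Applying \eqref{eq:gap} to $T_{N'}g$ gives $\nu T_{N'}=(N')^{-p}\nu$, and \eqref{eq:minor} completes the proof of (b).

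With $g=1$ we get $t^{p/2}P_t1\to h$ on $\R^n_+$. This limit extends $h$ to $\R^n$, because $P_t1=P_t1\circ\Pi$ on $C^*$ and $P_t1=0$ elsewhere. Brownian scaling makes $h$ homogeneous of degree $p$, so that $T_Nh=N^{-p}h$ becomes $P_th=h$. Finally, \eqref{eq:boundary} gives $h=P_1h\le Kd^+$ on the unit ball. This implies both $p\ge1$ and \eqref{eq:hbound}.
\end{proof}

\begin{lemma}\label{lem:reg}
The function $h$ is smooth in the open orthant, where
\begin{equation}\label{eq:D2}
\mathrm{tr}(\Sigma D^2h)=0,\qquad|D^2h(x)|\le K\frac{|x|^{p-1}}{d(x)},\qquad|D^3h(x)|\le K\frac{|x|^{p-1}}{d(x)\delta(x)}.
\end{equation}
Its gradient extends continuously to $\R^n_+\cap\{d>0\}$. On this set $|\nabla h(x)|\le K|x|^{p-1}$, and $\nabla h(x)\cdot Re_i=0$ whenever $x_i=0$. For $x\ge0$ and $y\in\R^n$,
\begin{align}
|h(x+y)-h(x)|&\le K|x|^{p-1}|y|+K|y^+|^p\ind_{\{|y^+|>|x|\}},\label{eq:first}\\
|h(x+y)-h(x)-\nabla h(x)\cdot y|&\le K\frac{|x|^{p-1}}{d(x)}|y|^2+K|y^+|^p\ind_{\{|y^+|>|x|\}}\quad\text{if }d(x)>0.\label{eq:second}
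\end{align}
\end{lemma}

\begin{proof}
By Lemma \ref{lem:lc}, $h$ is log-concave. Thus $\chi=h^{1/p}$ is homogeneous of degree one and has convex superlevel sets, which makes it concave on $C^*$. The ball of radius $d(x)$ about $x$ lies in $C^*$, and $\chi\ge0$ there. Hence the supergradients of $\chi$ are bounded by $\chi/d$. By \eqref{eq:hbound}, $h$ is therefore locally Lipschitz on $\R^n$, with $|\nabla h|\le K|x|^{p-1}$. This proves \eqref{eq:first} for $|y|\le|x|$. For larger $y$, use $0\le h(x+y)\le h(x+y^+)\le K(|x|+|y^+|)^p$.

By \eqref{eq:death} and $P_th=h$, the process $h(\xi_t)\ind_{\{t<\zeta\}}$ is a continuous martingale. Optional stopping gives the mean value property in the open orthant. Hence $h$ is smooth there and $\mathrm{tr}(\Sigma D^2h)=0$. As quadratic forms,
\[
D^2h=p\chi^{p-1}D^2\chi+p(p-1)\chi^{p-2}\nabla\chi\nabla\chi^\top\le Khd^{-2}I.
\]
The eigenvalues of $\Sigma^{1/2}(D^2h)\Sigma^{1/2}$ are thus at most $Khd^{-2}$. They sum to zero, so they are also at least $-Khd^{-2}$. With \eqref{eq:hbound}, this is the bound on $D^2h$. The interior gradient estimate for harmonic functions then gives the bound on $D^3h$. In particular, $\nabla h$ is locally Lipschitz up to the boundary on $\R^n_+\cap\{d>0\}$.

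Suppose that $d(x)>0$, that $x_i$ is the only zero coordinate of $x$, and that $\nabla h(x)\cdot Re_i\ne0$. Choose a small closed ball about $x$ on which this derivative keeps its sign, and on which $d$ and the other coordinates stay positive. Let $\sigma$ be the exit time of $\xi$ from the ball, truncated at $1$. Applying It\^o's formula to $h(\xi+\eps\one)$ and letting $\eps\downarrow0$ gives
\[
0=\E h(\xi_\sigma)-h(x)=\E\int_0^\sigma\nabla h(\xi_s)\cdot Re_i\,\d L^i_s.
\]
This is impossible, since $L^i_\sigma>0$ almost surely. The boundary condition extends to the rest of the face by continuity.

It remains to prove \eqref{eq:second}. For $|y|\ge d(x)/(2+2H\|R\|)$, it follows from \eqref{eq:first}. For smaller $y$, let $x'=\Pi(x+y)=x+y+Rl$. Then $|x'-x|\le(1+H\|R\|)|y|\le d(x)/2$. Since $l_i>0$ forces $x'_i=0$, we have $\nabla h(x')\cdot Rl=0$. Up to errors of order $|x|^{p-1}|y|^2/d(x)$, we therefore have
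\[
h(x+y)-h(x)=h(x')-h(x)\approx\nabla h(x')\cdot(x'-x)=\nabla h(x')\cdot y\approx\nabla h(x)\cdot y.\qedhere
\]
\end{proof}

\section{Increments of the Harmonic Function}\label{sec:incr}

We return to the jump process and assume (A3). By (A1), we may take $m_0\ge2$. Split $v\cdot Y$ into its compensated positive jumps and its compensated negative jumps. Rosenthal's inequality applies to the first part, and the second part has a sub-Gaussian upper tail. Hence
\begin{equation}\label{eq:mom}
v\cdot X_s\le v\cdot x+v\cdot Y_s\quad(s<\tau^*),\qquad\Big\|\sup_{s\le t}v\cdot Y_s\Big\|_{L^{m_0}}\le K\sqrt t\quad(t\ge1).
\end{equation}
The process $h(X)$ is furthest from being a martingale near the boundary of the orthant. We first show that little time is spent there.

\begin{lemma}\label{lem:occ}
For $x\ge0$ and $r,t\ge1$,
\[
\E_x\int_0^{\tau^*}\ind_{\{d(X_s)\le r\}}\,\d s\le Kr^2,\qquad\E_x\int_0^{t\wedge\tau^*}\ind_{\{\delta(X_s)\le r\}}\,\d s\le Krt^{2/3}.
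\]
\end{lemma}

\begin{proof}
It suffices to consider large $r$. By the central limit theorem, $\bP(Y_{r^2}<-r\one)\ge1/K$. By \eqref{eq:kill}, each visit to $\{d\le r\}$ is followed by ruin within time $r^2$ with probability at least $1/K$. The set $\{s<\tau^*:d(X_s)\le r\}$ can thus be covered by intervals of length $r^2$ whose expected number is at most $K$. This proves the first bound. Applied with $r=\max(z,b)$, it also shows that
\begin{equation}\label{eq:grid}
\sum_{j\ge0}\bP_x\big(jb^2<\tau^*,\ d(X_{jb^2})\le z\big)\le K(1+z^2/b^2),\qquad b\ge1,\ z\ge0.
\end{equation}

Set $L_s=L_{\tau^*-}$ for $s\ge\tau^*$. We claim that $\E_x|L_t|\le Kt^{2/3}$. Let $b=t^{1/3}$, and cover $(0,t]$ by at most $2t/b^2$ intervals $(jb^2,(j+1)b^2]$. On the $j$th interval, let $O_j$ be the supremum of $|Y_s-Y_{jb^2}|$, and let $\Gamma_j$ be the sum of the $|\Delta Y_s|$. Each of $\E O_j^2$, $\E\Gamma_j$ and $\mathrm{Var}\,\Gamma_j$ is at most $Kb^2$.

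Call the interval \emph{bad} if $jb^2<\tau^*$ and $d(X_{jb^2})<O_j$. The $O_j$ are identically distributed, and each is independent of the past. So \eqref{eq:grid} bounds the expected number of bad intervals by $K$. By Lemma \ref{lem:path}(d), the increment of $L$ on a bad interval is at most $H\Gamma_j\le H\,\E\Gamma_j+H|\Gamma_j-\E\Gamma_j|$. By Lemma \ref{lem:path}(e), on any other interval it is at most $HO_j$. Summing gives $\E_x|L_t|\le Kb^2+Kt/b\le Kt^{2/3}$, as claimed.

Let $\varphi(z)=\sqrt{r^2+z^2}$. This function is convex and $1$-Lipschitz, with $\varphi''\ge1/(Kr)$ on $[-2r,2r]$. For large $r$, it follows that
\[
\int\big[\varphi(z+y_i)-\varphi(z)-\varphi'(z)y_i\big]\mu(\d y)\ge\frac{1}{Kr}\ind_{\{|z|\le r\}}.
\]
Apply Dynkin's formula to $\varphi(x_i+Y^i+(RL)_i)$, and bound the effect of the jumps of $L$ by the Lipschitz property. This yields
\[
\frac1r\,\E_x\int_0^{t\wedge\tau^*}\ind_{\{X^i_s\le r\}}\,\d s\le K\,\E|Y_t|+K\,\E_x|L_t|\le Kt^{2/3}.
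\]
Summing over $i$ completes the proof.
\end{proof}

\begin{lemma}\label{lem:key}
There is a non-increasing function $\eps(t)\to0$ such that
\[
|\E_xh(X_s)-h(x)|\le\eps(t)\,(|x|+\sqrt t)^p,\qquad x\ge0,\quad0\le s\le t,\quad t\ge1.
\]
Under \emph{(A4)}, it satisfies $\int_1^\infty\eps(t)\,\d t/t<\infty$.
\end{lemma}

\begin{proof}
Since $h=h\circ\Pi$ on $C^*$ and $h=0$ elsewhere, Dynkin's formula reads
\[
\E_xh(X_s)-h(x)=\E_x\int_0^{s\wedge\tau^*}\mathcal Ah(X_r)\,\d r,\qquad\mathcal Ah(x)=\partial_ch(x)+\int[h(x+y)-h(x)]\,\mu(\d y).
\]
Here $\partial_c$ is the upper right derivative in the direction $c$. By \eqref{eq:first}, $|\mathcal Ah(x)|\le K(1+|x|)^{p-1}$, and \eqref{eq:mom} provides the required integrability. Put
\[
\beta(r)=\int|y|^2\min\{1,|y|/r\}\,\mu(\d y)+\ind_{\{p>2\}}(1+r)^{2-p}.
\]
This function is bounded and decreases to zero. Under (A4), $\int_1^\infty\beta(r)\,\d r/r<\infty$. We claim that
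\begin{equation}\label{eq:gen}
|\mathcal Ah(x)|\le K(1+|x|)^{p-1}\frac{\beta(\delta(x))}{1+d(x)}.
\end{equation}
This is clear when $d(x)\le1$, so let $d(x)>1$. By (A1),
\[
\mathcal Ah(x)=\int[h(x+y)-h(x)-\nabla h(x)\cdot y]\,\mu(\d y).
\]
If $\delta(x)>0$, we may also subtract $\frac12y^\top D^2h(x)y$, whose integral is zero. Now use Taylor's formula and \eqref{eq:D2} for $|y|\le\delta(x)/2$, and use \eqref{eq:D2} and \eqref{eq:second} for all other $y$. For $p\le2$, the last term of \eqref{eq:second} is at most a multiple of the first. For $p>2$, its integral is at most $K\le K|x|^{p-1}d(x)^{-1}(1+\delta(x))^{2-p}$. This proves \eqref{eq:gen}.

Let $\Lambda=\int_0^{t\wedge\tau^*}(1+d(X_s))^{-1}\d s$, and let $\Lambda'$ be the same integral restricted to $\{\delta(X_s)\le t^{1/6}\}$. Summing the first bound of Lemma \ref{lem:occ} over dyadic scales shows that the set $\{d\le r\}$ contributes at most $Kr$ to $\E_x\Lambda$. We take $r=\sqrt t$ for $\Lambda$ and $r=t^{5/12}$ for $\Lambda'$, and obtain
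\[
\E_x\Lambda\le K\sqrt t,\qquad\E_x\Lambda'\le Kt^{5/12}+Kt^{-5/12}\,t^{1/6}\,t^{2/3}\le Kt^{5/12}.
\]
The first bound holds for all $x$, so the Markov property gives $\E_x\Lambda^k\le k!\,(K\sqrt t)^k$. Interpolating between $L^1$ and $L^{2p}$, we get $\|\Lambda'\|_{L^p}\le Kt^{1/2-1/(24p)}$. By \eqref{eq:gen}, \eqref{eq:mom} and H\"older's inequality,
\[
|\E_xh(X_s)-h(x)|\le K(|x|+\sqrt t)^{p-1}\,\big\|\beta(t^{1/6})\Lambda+\Lambda'\big\|_{L^p}.
\]
The lemma follows with $\eps(t)=K\beta(t^{1/6})+Kt^{-1/(24p)}$.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

Fix $m\in(p,m_0)$. From now on $W=W_m$. The analogue of $T_N$ for the jump process is
\[
T^t_Ng(x)=\E_{\sqrt t\,x}\,g\big(X_{(N^2-1)t}/(N\sqrt t)\big).
\]

\begin{lemma}\label{lem:mix}
If $g\in\calG$ and $g\le W$, then
\[
\lim_{N\to\infty}\limsup_{t\to\infty}\,\sup_{x\ge0}\frac{|N^pT^t_Ng(x)-\nu(g)h(x)|}{W(x)}=0.
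\]
\end{lemma}

\begin{proof}
For $|x|\ge N$, both terms in the numerator are at most $KN^{p-m}W(x)$, by \eqref{eq:mom} and \eqref{eq:hbound}.

Next fix $N$. By Donsker's theorem, we can couple $Y_{t\,\cdot}/\sqrt t$ with $B$ so that their uniform distance on $[0,N^2]$ tends to zero in probability. Monotonicity, together with the uniform integrability given by \eqref{eq:mom}, yields for every $r>0$
\[
T_Ng(x-r\one)-o(1)\le T^t_Ng(x)\le T_Ng(x+r\one)+o(1),
\]
uniformly in $|x|\le N$. By Lemma \ref{lem:lc}, we may therefore replace $T^t_N$ by $T_N$ on this ball.

Let $1\le|x|\le N$, and define $N'$ by $(N')^2-1=(N^2-1)/|x|^2$. Then $N/|x|\le N'\le2N/|x|$. Scaling and \eqref{eq:gap} give
\[
T_NW(x)\le2^m\,T_{N'}W(x/|x|)\le K(|x|/N)^p.
\]
For any $A\ge1$, the ratio is thus at most $KA^{p-m}$ on $\{A\le|x|\le N\}$. On $\{|x|\le A\}$ it tends to zero as $N\to\infty$, by \eqref{eq:gap}. Now let $A\to\infty$.
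\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Put
\[
a(t)=\E_xh(X_t),\qquad b(t)=t^{p/2}\,\E_xW(X_t/\sqrt t),
\]
so that $a\le Kb$. Let $K_1=\max\{\nu(W),W(\one)/h(\one)\}$. We apply the Markov property at time $t$, followed by Lemma \ref{lem:mix} with $g=W$, Lemma \ref{lem:key}, and \eqref{eq:mom}. This gives $N\ge2$ and $t_0\ge1$ such that, for $t\ge t_0$ and $t\le s\le N^2t$,
\begin{equation}\label{eq:rec}
b(N^2t)\le\tfrac14b(t)+K_1a(t),\qquad|a(s)-a(t)|\le K_2\eps(t)b(t),\qquad b(s)\le Kb(t).
\end{equation}
In the same way, for $g\in\calG$ with $g\le W$,
\begin{equation}\label{eq:final}
\big|s^{p/2}\,\E_xg(X_s/\sqrt s)-\nu(g)a(t)\big|\le o(1)\,b(t),\qquad s=(N')^2t,
\end{equation}
as first $t\to\infty$ and then $N'\to\infty$. Given $t\ge t_0$, we write $t_k=N^{2k}t$, $a_k=a(t_k)$ and $b_k=b(t_k)$.

\medskip

(a) Under (A4), the sum $\bar\eps(t)=\sum_k\eps(t_k)$ is finite and tends to zero as $t\to\infty$. By \eqref{eq:rec}, the quantity $\max\{a_k,b_k/(2K_1)\}$ grows by a factor of at most $1+K\eps(t_k)$ at step $k$. Hence
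\[
b(s)\le Kb(t),\qquad|a(s)-a(t)|\le K\bar\eps(t)b(t),\qquad s\ge t\ge t_0.
\]
Thus $b$ is bounded on $[t_0,\infty)$, and $a(s)$ converges to a limit $V(x)$. By \eqref{eq:final},
\[
s^{p/2}\,\E_xg(X_s/\sqrt s)\to\nu(g)V(x).
\]
The choice $g=1$ gives the tail of $\tau^*$. If $C$ contains a basis $u_1,\dots,u_n$, then the indicators of the sets $\{y:u_k\cdot y\ge r_k\text{ for all }k\}$ belong to $\calG$. They give the weak convergence to $\nu$.

Now take $t=\max\{t_0,|x|^2\}$, so that $b(t)\le Kt^{p/2}$. Using Lemma \ref{lem:key} on $[0,t]$, we get $|a(s)-h(x)|\le K\bar\eps(t)t^{p/2}$ for all $s\ge0$. Hence $V(x)=h(x)+o(|x|^p)$, and dominated convergence gives $\E_xV(X_s)=V(x)$. The function $V$ is increasing, and $V(r\one)>0$ for large $r$. If $c>0$, then $V(x)\ge e^{-s\mu(\R^n)}V(x+cs)>0$ for large $s$.

\medskip

(b) Take $t\ge t_0$ so large that $K_2\eps(t)\le1/(16K_1)$ and $ct\ge\sqrt t\,\one$. By \eqref{eq:rec}, there are two cases at each step.

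\emph{Case 1.} If $b_k\le4K_1a_k$, then $a_{k+1}\ge\frac34a_k$ and $b_{k+1}\le2K_1a_k\le4K_1a_{k+1}$. So this case persists.

\emph{Case 2.} If $b_k>4K_1a_k$, then $b_{k+1}\le b_k/2$.

The inequalities \eqref{eq:rec} also apply to the process started from $\sqrt t\,\one$ at time $t$, and that process begins in Case 1. With positive probability there is no jump before time $t$, and then $X_t\ge\sqrt t\,\one$. By monotonicity, our $a_k$ are therefore bounded below by a positive multiple of $(3/4)^k$. Since $a_k\le Kb_k$, Case 2 cannot hold for all $k$.

It follows that $b\le Ka$ at all large times. By \eqref{eq:rec}, $a$ is slowly varying. Finally, \eqref{eq:final} with $g=1$ gives $\bP_x(\tau^*>s)\sim a(s)s^{-p/2}$.
\end{proof}

\begin{remark}\label{rem:unif}
Fix $Y$ satisfying (A1) and (A4). Let $Q$ range over a family on which $\|Q\|$, $H$ and $1/\delta(v)$ are bounded and $p\le5/4$. We can then take $m=3/2$ and $m_0=2$ for the whole family, and the constants of Sections \ref{sec:BM} and \ref{sec:incr} do not depend on $Q$. Neither does the coupling in Lemma \ref{lem:mix}. By the last statement of Lemma \ref{lem:lc}, Lemma \ref{lem:mix} holds uniformly for $g=1$ and $g=W$. Hence, for fixed $x$, the convergence $t^{p/2}\bP_x(\tau^*>t)\to V(x)$ is uniform over the family.
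\end{remark}

\section{Proof of Theorem \ref{thm:p}}

We locate $p$ by comparison with explicit homogeneous functions.

\begin{lemma}\label{lem:comp}
Let $g$ be continuous on $\R^n_+$, positive in the open orthant, and homogeneous of degree $k>0$. If $P_tg\le g$ on $\R^n_+\cap\{d>0\}$ for all $t$, then $p\ge k$. If $P_tg\ge g$ there for all $t$, then $p\le k$. In either case, $p=k$ implies that $g$ is a multiple of $h$.
\end{lemma}

\begin{proof}
We have $P_{N^2-1}g=N^kT_Ng$, and the integral of this function against $\nu$ is $N^{k-p}\nu(g)$. This gives both inequalities. If $p=k$, then $P_tg\to\nu(g)h$ by \eqref{eq:gap}. So $g-\nu(g)h$ has one sign and has integral zero against $\nu$. It vanishes by continuity and Proposition \ref{prop}(b).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:p}]
(a) Let $u\in C\setminus\{0\}$ and $g(x)=u\cdot x$. Before $\zeta$, we have $0\le g(\xi_t)\le u\cdot(x+B_t)$, so $P_tg\le g$. If $p=1$, all these functions are multiples of $h$, and $C$ is a ray.

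Conversely, let $C$ be the ray through $v$. Since $Q^\top v\in C$, we have $Q^\top v=\lambda v$ with $\lambda\ge1$. If $\lambda>1$, then $v$ would be an interior point of $C$. So $v^\top R=0$ and $d(\xi_t)=v\cdot(x+B_t)$. By \eqref{eq:death}, $\zeta$ is the time at which this Brownian motion hits zero, and $p=1$.

Now let $Q$ be irreducible. If $\rho(Q)>1$, the left Perron vector is an interior point of $C$. If $\rho(Q)=1$, pairing $u^\top Q\ge u^\top$ with the right Perron vector gives $u^\top Q=u^\top$, so $C$ is a ray.

\medskip

(b) The cone $C$ is spanned by $u=(q_{21},1)$ and $u'=(1,q_{12})$, which are orthogonal to $Re_1$ and $Re_2$ respectively. Let $\omega$ and $\vartheta$ be the numerator and the denominator in the statement. After an isometry, the map $z=\Sigma^{-1/2}x$ sends the quadrant to the wedge $0\le\arg z\le\vartheta$, and the face $\{x_2=0\}$ to the ray $\arg z=0$. The vectors $\Sigma^{1/2}u'$ and $\Sigma^{1/2}u$ lie strictly between the two inward normals. Their arguments are $\phi$ and $\phi-\omega$, where
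\[
\vartheta-\pi/2<\phi-\omega\le\phi<\pi/2.
\]
Following \cite{VW}, let $g=\mathrm{Re}(e^{-i\phi}z^k)$ with $k=1+\omega/\vartheta$. This harmonic function is positive on the wedge away from the origin. Its gradient has argument $\phi-(k-1)\arg z$, so it satisfies both boundary conditions. Since $u,u'>0$, \eqref{eq:death} gives $\xi_t\to0$ as $t\uparrow\zeta$. It\^o's formula now yields $P_tg=g$, and so $p=k$.

\medskip

(c) Put $q=(1+\alpha)/(n-1)$. For $1\le k\le n$, let $s_k$ be the elementary symmetric polynomial of degree $k$ in $x_1,\dots,x_n$. It is affine in each variable, so $\mathrm{tr}(\Sigma D^2s_k)=0$. On $\{x_i=0\}$, we have $\partial_is_k=s_{k-1}$ and $\sum_{j\ne i}\partial_js_k=(n-k)s_{k-1}$. Thus
\begin{equation}\label{eq:sym}
\nabla s_k\cdot Re_i=\big(1-q(n-k)\big)s_{k-1}\qquad\text{on }\{x_i=0\}.
\end{equation}
If $q(n-k)\ge1$, It\^o's formula gives $P_ts_k\le s_k$.

Suppose that $q(n-k)\le1$. If $x\ge0$ and $s_k(x)>0$, then the set $J$ of zero coordinates of $x$ has at most $n-k$ elements. Since $q(|J|-1)<1$, no non-zero vector of $C$ is supported in $J$, and so $d(x)>0$. By \eqref{eq:death}, $s_k(\xi_t)\to0$ as $t\uparrow\zeta$. It\^o's formula then gives $P_ts_k\ge s_k$.

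Finally, $p=k$ implies that $s_k$ is a multiple of $h$, and then $q(n-k)=1$ by \eqref{eq:sym} and Lemma \ref{lem:reg}. Hence $p-k$ and $n-1/q-k$ have the same sign for $k=1,\dots,n$. It remains to note that $n-1/q=(1+n\alpha)/(1+\alpha)\in[1,n)$.

\medskip

(d) Take $v=\one/n$. Every proper principal submatrix of $Q_0$ has spectral radius below $1$. For some $\alpha_0\in(0,1]$, the constant $H$ is therefore bounded over $0\le\alpha\le\alpha_0$, and every non-zero vector of $C$ has full support. In particular, $\xi_t\to0$ as $t\uparrow\zeta$.

Let $g(x)=\one\cdot x$, and let $L^*$ be the limit of $L_t(x+B)$ as $t\uparrow3\wedge\zeta$. Since $g(\xi_t)=g(x+B_t)-\alpha g(L_t)$, we get $P_3g=g-\alpha\E_xg(L^*)$. Integrating against $\nu$,
\[
(1-2^{1-p})\,\nu(g)=\alpha\,\E_\nu g(L^*).
\]
Proposition \ref{prop} gives $1/K\le\nu(g)\le K$, uniformly in $\alpha$. It suffices to prove the same bounds for $\E_\nu|L^*|$.

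For the lower bound, take $x\in[5,6]^n$, a set of $\nu$-measure at least $1/K$. With probability at least $1/K$, the path $x_1+B^1$ stays above $-2$ on $[0,3]$ and ends below $-1$, while the other coordinates of $x+B$ stay above $4$. On this event the constant $2e_1$ is admissible, and $|L^*|\ge1$.

For the upper bound, let $O_J$ be the oscillation of $B$ over a dyadic subinterval $J$ of $[0,3]$. Call $J$ bad if its left endpoint $s$ satisfies $s<\zeta$ and $d(\xi_s)<O_J$. By \eqref{eq:death}, the maximal intervals that are not bad cover $[0,3\wedge\zeta)$. Each of them is either $[0,3]$ or one half of a bad interval. Lemma \ref{lem:path}(e) then gives
\[
|L^*|\le HO_{[0,3]}+2H\sum_{J\text{ bad}}O_J.
\]
The proof of \eqref{eq:grid} applies to $\xi$ for every $b>0$. The bad intervals of length $b^2$ thus contribute at most $K\,\E[O_J(1+O_J^2/b^2)]\le Kb$ to the expectation. Summing over $b^2=3\cdot2^{-j}$ gives $\E_x|L^*|\le K$.
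\end{proof}

\section{Application to Reinsurance}\label{sec:app}

In this section the claims are non-negative, and (A1), (A2) and (A4) hold. In particular, $V>0$ everywhere.

We first add a safety loading. Fix a vector $\hat c>0$, and write $\bP^\eta$ for the model with premium rates $c+\eta\hat c$. For random walks killed on leaving a cone, a vanishing drift law of the following type was conjectured by Hoang and Raschel \cite{HR}, who proved it for walks with small steps in the quadrant.

\begin{theorem}\label{thm:load}
Under the assumptions of this section, there is a constant $\kappa\in(0,\infty)$, depending only on $Q$, $\Sigma$ and $\hat c$, such that for every $x\ge0$,
\[
\bP^\eta_x(\tau^*=\infty)\sim\kappa\,V(x)\,\eta^p\qquad\text{as }\eta\downarrow0.
\]
\end{theorem}

A single firm survives forever with probability at least $\eta\hat c_i/(c_i+\eta\hat c_i)$, which is the classical value for zero capital. So when $p>1$, the capital $x$ is fixed and the loading is small enough, each firm on its own is more likely to survive forever than the agreement is.

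\begin{proof}
\emph{Step 1: Times below $\eta^{-2}$.} For increasing $g\ge0$, monotonicity gives
\begin{equation}\label{eq:lump}
\E_xg(X_s)\le\E^\eta_xg(X_s)\le\E_{x+\eta s\hat c}\,g(X_s).
\end{equation}
Define $a^\eta$ and $b^\eta$ as in Section \ref{sec:proof}, under $\bP^\eta$. When $\eta\sqrt t\le1$, a shift of size $K\eta\sqrt t$ changes $h$ and $W$ by at most $K\eta\sqrt t\,W$. Hence there is $r_0>0$ such that \eqref{eq:rec} holds for $a^\eta$ and $b^\eta$ as long as $\eta\sqrt t\le r_0$, with $\frac12$ in place of $\frac14$ and $K(\eps(t)+\eta\sqrt t)$ in place of $\eps(t)$. The same iteration gives
\begin{equation}\label{eq:eta}
b^\eta(s)\le K(1+|x|)^p,\qquad|a^\eta(s)-a^\eta(t)|\le K\big(\bar\eps(t)+\eta\sqrt s\big)(1+|x|)^p
\end{equation}
for $\max\{t_0,|x|^2\}\le t\le s\le r_0^2\eta^{-2}$.

For fixed $t$, we have $a^\eta(t)\to a(t)$ by dominated convergence. Indeed, suppose that a path survives on $[0,t]$ for all $\eta>0$. Its reflection terms increase as $\eta\downarrow0$ and are bounded by $H\sum_{s\le t}|\Delta Y_s|$. Their limit is the least admissible function for $\eta=0$. It now follows from \eqref{eq:eta} that
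\begin{equation}\label{eq:aeta}
\limsup_{\eta\downarrow0}|a^\eta(r^2\eta^{-2})-V(x)|\le Kr(1+|x|)^p,\qquad0<r\le r_0.
\end{equation}

\emph{Step 2: The diffusion limit.} Let $\Phi_\eta(y)=\bP^\eta_{y/\eta}(\tau^*=\infty)$, and let $\Phi(y)$ be the probability that the path $y+B_s+s\hat c$ survives forever. We claim that $\Phi_\eta\to\Phi$ locally uniformly.

On a finite horizon, this follows as in Lemmas \ref{lem:lc} and \ref{lem:mix}. To remove the horizon, we work with the rescaled process and fix $A\ge1$. By \eqref{eq:kill}, from a state with $d\le A$, ruin occurs within one unit of time with probability at least $1/K_A$, once $\eta$ is small. From a state with $d>A$, ruin requires a coordinate of the input to drop by $A$. By Doob's inequality on dyadic time blocks, this has probability at most $K/A$. So ruin at a finite time after $j\in\mathbb N$ has probability at most $(1-1/K_A)^j+K/A$. The same holds for the Brownian input, which proves the claim.

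Taking $x=y/\eta$ and $s=r_0^2\eta^{-2}$ in \eqref{eq:eta} gives $\Phi(y)\le K|y|^p$ for $|y|\le r_0$, and hence for all $y\ge0$.

\medskip

\emph{Step 3: The constant.} Let $\Psi_r(y)=r^{-p}\Phi(ry)$, so that $\Psi_r(y)\le K|y|^p$. By scaling, $\Phi(ry)$ is the survival probability from $y$ under the drift $r\hat c$. The Markov property and the Brownian version of \eqref{eq:lump} give, for all $N\ge1$,
\[
N^pT_N\Psi_{Nr}(y)\le\Psi_r(y)\le N^pT_N\Psi_{Nr}(y+rN^2\hat c).
\]
The left inequality implies $\nu(\Psi_{Nr})\le\nu(\Psi_r)$. So $\nu(\Psi_r)$ increases to some $\kappa\in(0,\infty)$ as $r\downarrow0$. Apply \eqref{eq:gap} to both sides, and let $r\downarrow0$ and then $N\to\infty$. We find that $\Psi_r\to\kappa h$ locally uniformly. Since $m>p$, it follows that $\sup|\Psi_r-\kappa h|/W\to0$.

With $t=r^2\eta^{-2}$, the Markov property now gives
\[
\eta^{-p}\,\bP^\eta_x(\tau^*=\infty)=t^{p/2}\,\E^\eta_x\big[r^{-p}\Phi_\eta(rX_t/\sqrt t)\big]=\kappa\,a^\eta(t)+o(1)\,b^\eta(t),
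\]
as first $\eta\downarrow0$ and then $r\downarrow0$. We conclude by \eqref{eq:eta} and \eqref{eq:aeta}.
\end{proof}

We return to zero loading and let the friction tend to zero. Let $Q=(1+\alpha)Q_0$, where $Q_0$ is irreducible with column sums $1$. Write $\tau_\alpha$, $p_\alpha$ and $V_\alpha$ for the corresponding objects. Then $\tau_0$ is the ruin time of the merged firm $\one\cdot(x+Y)$. By \eqref{eq:classical}, the gain of firm $i$ from frictionless pooling,
\[
G=\lim_{t\to\infty}\frac{\bP_x(\tau_0>t)}{\bP_x(T^i>t)},
\]
exists in $(0,\infty)$ and is determined by one-dimensional data.

\begin{theorem}\label{thm:fric}
Under these assumptions, for every $x\ge0$,
\begin{equation}\label{eq:unif}
\lim_{\alpha\downarrow0}\,\sup_{t\ge0}\left|(1+t)^{(p_\alpha-1)/2}\,\frac{\bP_x(\tau_\alpha>t)}{\bP_x(\tau_0>t)}-1\right|=0.
\end{equation}
If $G>1$, then $t_\alpha=\sup\{t:\bP_x(\tau_\alpha>t)\ge\bP_x(T^i>t)\}$ satisfies
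\[
\log t_\alpha\sim\frac{2\log G}{p_\alpha-1}\qquad\text{as }\alpha\downarrow0.
\]
In particular, $\log t_\alpha$ is of exact order $1/\alpha$.
\end{theorem}

\begin{proof}
We first show that, almost surely, $\tau_\alpha=\tau_0$ for all small $\alpha$. A function that is admissible for $Q$ is admissible for $Q_0$, so $\tau_\alpha\le\tau_0<\infty$. If $\tau_0$ is the first jump time, there is nothing to prove. Otherwise, let $\sigma$ and $\sigma'$ be the first and last jump times before $\tau_0$. Since $c>0$ and the jump times have densities, almost surely $\one\cdot(x+Y)\ge nr$ on $[\sigma,\sigma']$ for some $r>0$. The path $x+Y-r\one\ind_{[\sigma,\infty)}$ then survives on $[0,\sigma']$ for $Q_0$, with a reflection term $L$ that vanishes before $\sigma$. This $L$ is admissible for $x+Y$ and $Q$ once $\alpha|Q_0L_{\sigma'}|\le r$. Hence $\tau_\alpha>\sigma'$, which forces $\tau_\alpha=\tau_0$.

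By Theorem \ref{thm:p}(d), $p_\alpha\to1$. Therefore \eqref{eq:unif} holds with $t$ restricted to any bounded interval. By Remark \ref{rem:unif}, $t^{p_\alpha/2}\bP_x(\tau_\alpha>t)\to V_\alpha(x)$ uniformly in small $\alpha\ge0$. Exchanging the two limits gives $V_\alpha(x)\to V_0(x)>0$, and \eqref{eq:unif} follows.

Consequently,
\[
\frac{\bP_x(\tau_\alpha>t)}{\bP_x(T^i>t)}=(G+o(1))\,t^{-(p_\alpha-1)/2}
\]
as $\alpha\downarrow0$ and $t\to\infty$ jointly. This gives the asymptotics of $t_\alpha$, and Theorem \ref{thm:p}(d) gives their order.
\end{proof}

Consider finally the example simulated in \cite{BC}. There $x=(5,5)$ and $c=(1.2,1.2)$. Individual and common claims each arrive at rate $0.6$, and we take all claim sizes to be independent $\mathrm{Exp}(1)$ variables. Thus $\E Y_1=0$ and the correlation is $1/4$. With $q_{12}=q_{21}=1+\alpha$, Theorem \ref{thm:p}(b) gives
\[
p_\alpha=1+\frac{2}{\arccos(-1/4)}\arctan\bigg(\sqrt{\frac35}\,\frac{\alpha}{2+\alpha}\bigg),\qquad p_{0.05}\approx1.021,\quad p_{0.5}\approx1.169.
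\]
A single firm has variance $2.4$ and Laplace exponent $1.2s^2/(1+s)$, so its scale function is $(x+1)/1.2$. The merged firm has variance $6$ and Laplace exponent $3s^2(1+0.8s)/(1+s)^2$, so its scale function is $(x+1.2+0.05e^{-1.25x})/3$. By \eqref{eq:classical}, $G\approx1.181$, and Theorem \ref{thm:fric} gives
\[
\lim_{\alpha\downarrow0}\alpha\log t_\alpha=2\sqrt{5/3}\,\arccos(-1/4)\log G\approx0.78.
\]
By Corollary \ref{coro}, the advantage of the agreement seen at $\alpha=0.05$ does not last for all time. At this value of $\alpha$, the leading term $e^{0.78/\alpha}$ is several million, which suggests why the reversal is not visible on the simulated interval $[0,500]$.

\end{document}
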